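# Optimal Job-Size Testing in Large Systems: Testers versus Idle Servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scheduler in front of $N$ first-come first-served servers can test jobs to learn about their sizes, but its testing capacity is limited. Anselmi and Doncel analyzed static policies for such a system. We determine what the best adaptive policy achieves. Arrivals are Poisson, job sizes have a general distribution on a compact subinterval of $(0,\infty)$, and tests are noisy. The scheduler has $R$ testers, may hold jobs, and observes service completions. Let $\beta$ be the mean number of idle servers. For one-step tests, we give a closed formula for the minimal mean waiting time. Its error is $O(\log N/\sqrt N)$, uniformly over $R\le\sqrt N$ and over all loads of at least $1/2$ with $\beta$ bounded away from zero. If in addition $\beta=o(\sqrt N/\log N)$, then any informative sequential test reduces the optimal waiting time by a constant factor exactly when $R/\beta$ stays away from zero. Thus, for bounded $\beta$, a single tester that sees a fraction $O(1/N)$ of the jobs gives a gain that does not fade with $N$. Finally, suppose that every job must be dispatched as soon as its test ends. For fixed $R$, $N\to\infty$ and $\beta\to0$, we find the exact optimal gain for every sequential test, in terms of an optimal stopping index.

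## 1. Introduction

A scheduler that knows which jobs are long can keep them from delaying the short ones. When sizes are unknown, it can run a *testing algorithm* on a job before choosing a server. Tests take time, and the resources that run them are usually small compared with the pool of servers. The scheduler must therefore decide which jobs to test, for how long, and what to do with the outcome. This paper studies the optimal joint decision in large systems.

### 1.1 Motivation

Anselmi and Doncel [1] introduced a load balancing model with job-size testing, motivated by high performance computing, and asked when testing pays off. The distinctive feature of their model is that the testing resources do not grow with the number of servers $N$. In their policies, all jobs are tested for the same time and then routed at random according to the outcome. Stability of the scheduler forces this time to be $O(1/N)$. They prove that, at a fixed load and for large $N$, a small testing time increases the delay if predictions made in zero time are independent of the sizes. They obtain gains when short jobs can be recognized instantly and the load is high, or when the variability of sizes diverges.

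These results concern one family of policies. The optimal policy solves a Markov decision process, which [1] sets aside because of its size. This leaves open whether a bounded testing capacity is inherently too small to matter in a large system and, if it is not, how much it is worth.

### 1.2 Related Work

Scheduling with testing was first studied for a finite set of jobs, in a stochastic model by Levi, Magnanti and Shaposhnik [2] and in an adversarial model by Dürr et al. [3]. Rozhoň [4] gives recent sharp results. The order in which we serve jobs (tested short, then untested, then tested long) already appears in [2, 4].

In queues, Argon and Ziya [5] assign priorities from free noisy signals. Sun, Argon and Ziya [6] ask when a single server should spend time on triage between two customer types. Shahout and Mitzenmacher [7] analyze M/G/1 policies with costly predictions. Chen and Dong [8] show that two priority classes can approach the heavy-traffic performance of shortest remaining processing time (SRPT).

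Two works besides [1] are closest to ours. Liu, Lykouris, Shen and Wierman [9] consider a preemptive M/G/1 queue with lognormal or lighter unbounded sizes. They show that querying a vanishing fraction of jobs attains the heavy-traffic order of SRPT. Their mechanism, in which demoting a few long jobs increases the slack available to the rest, is also at work here. We treat many nonpreemptive servers under a hard limit on testing capacity. We obtain the exact optimal constant as a function of that capacity, which requires a lower bound over all adaptive testing policies.

Xie, Grosof and Scully [10] find the optimal heavy-traffic delay for dispatching to a fixed number of first-come first-served (FCFS) servers when all sizes and workloads are known for free. Our Theorem 3 borrows their idea of keeping a single long queue, and its lower bound adapts their accounting. What is new there is that long jobs must be found by sequential tests on a shared tester.

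Our proofs use four other known ideas:

- writing the number of jobs as an integral of workloads [11];
- viewing saturated servers as independent stationary renewal processes [12];
- the fair-charge description of the Gittins index [13];
- safety stocks that prevent idleness [14].

### 1.3 Contribution

We consider Poisson arrivals, a general size distribution on $[x_m,x_M]\subset(0,\infty)$, and $R$ testers. The load is $\rho$, and $\beta:=N(1-\rho)$ is the mean number of idle servers in a stable system. We optimize over all nonanticipating policies, including those that hold jobs at the scheduler and react to service completions.

- **The optimal waiting time (Theorem 1).** Suppose that a test takes time $\sigma$ and produces a prediction $Z$, the conditional mean of the size $X$. Uniformly over $\rho\ge1/2$, $\beta\ge\beta_0>0$ and $R\le\sqrt N$, the minimal mean waiting time is
$$
\frac{\mathbb E[X^2]}{2}\int_{\mathbb E[X]}^\infty\frac{dx}{x^2\left(\beta+\frac R\sigma\,\mathbb E[X\,\mathbb I_{\{Z>x\}}]\right)}+O\!\left(\frac{\log N}{\sqrt N}\right).
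$$

- **When testing pays off (Theorem 2).** Consider any informative sequential test, and let $\beta_0\le\beta=o(\sqrt N/\log N)$. The relative gain from testing vanishes if and only if $R/\beta\to0$. If $R/\beta\to\infty$, the limiting gain equals that of unlimited testing capacity.

- **Dispatching right after the test (Theorem 3).** Suppose that, as in [1], a job cannot stay at the scheduler once its test is over. For fixed $R$, $N\to\infty$ and $\beta\to0$, we compute the optimal gain for every sequential test. It is positive for every informative test, already with one tester.

In these regimes, the number of testers should be compared with the number of *idle* servers rather than with $N$. This is consistent with [1], where the load is fixed and the policies are static.

Two difficulties arise in the proof of Theorem 1. First, the queue holds work of order $N/\beta$. The usual comparison with one fast server loses work of order $N$, so it is too coarse. Second, a policy may suspend and resume tests in response to congestion, and the lower bound must cover all such behavior.

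### 1.4 Organization

Section 2 defines the model. Section 3 treats unrestricted policies, and Section 4 treats policies that dispatch each job when its test ends. Section 5 evaluates the formulas on an example, and Section 6 concludes. Proofs are in the Appendix.

## 2. Load Balancing with Adaptive Job-Size Testing

### 2.1 Architecture

There are $N$ unit-speed servers and one scheduler. Each server works through its own queue in FCFS order, without preemption, and idles only when that queue is empty. The system is empty at time zero.

#### 2.1.1 Jobs

Jobs reach the scheduler as a Poisson process of rate $\Lambda$. Each job carries a size $X\in[x_m,x_M]$, where $0<x_m<x_M<\infty$, and a sequence of test outputs $Y_1,Y_2,\dots$ The vectors $(X,Y_1,Y_2,\dots)$ are independent across jobs and independent of the arrival times. Their common law is arbitrary and does not depend on $N$. We write
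$$
\mu:=\mathbb E[X],\qquad m_2:=\mathbb E[X^2],\qquad \rho:=\Lambda\mu/N<1,\qquad\beta:=N-\Lambda\mu .
$$

#### 2.1.2 Scheduler

The scheduler has an unbounded buffer and $R$ testers. A *step* occupies one tester and one job in the buffer for a fixed time $\sigma>0$. At the end of the $k$-th step on a job, its output $Y_k$ is revealed. The scheduler can then continue the test, suspend it, or stop it. A job can be dispatched to any server whenever no step is running on it.

#### 2.1.3 Policies

A *policy* makes these decisions, possibly at random, from the history $\mathcal F_t$. The history contains the past arrival times, test outputs and random choices, and the sizes of the jobs that have entered service.

**Remark 1.** Our lower bounds allow all this information. In the policies that we construct, servers only report when they become idle.

### 2.2 Testing Algorithm: Predictions and Indices

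The *prediction* after $k$ steps is $Z_k:=\mathbb E[X\mid Y_1,\dots,Y_k]$, with $Z_0=\mu$. The test is *one-step* if $Z_k=Z_1$ for all $k\ge1$. It is *informative* if some $Z_k$ is not almost surely constant.

A *rule* is a bounded, possibly randomized, stopping time $\tau\ge1$ of the output sequence. For $x\ge\mu$, let
$$
\Gamma_\tau(x):=\frac{\mathbb E[Z_\tau\mathbb I_{\{Z_\tau>x\}}]}{\sigma\,\mathbb E[\tau]},\qquad
\Gamma(x):=\sup_\tau\Gamma_\tau(x),\qquad
I(x):=\sup_\tau\frac{\mathbb E[(Z_\tau-x)^+]}{\sigma\,\mathbb E[\tau]} .
\tag{1}
$$
Thus $\Gamma_\tau(x)$ is the rate at which a busy tester finds work in jobs with prediction above $x$. The test is informative if and only if $I(\mu)>0$.

### 2.3 Performance Measure

A job is *waiting* if it has arrived and has not entered service. This includes the time spent in tests. Let $Q(t)$ be the number of waiting jobs. In accordance with Little's law, the mean waiting time of a policy $\pi$ is defined as
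$$
D^\pi:=\frac1\Lambda\limsup_{t\to\infty}\frac1t\int_0^t\mathbb E[Q(u)]\,du .
$$
Let $D^*(R):=\inf_\pi D^\pi$. Following [1], we measure the *efficiency* of testing by a ratio, here
$$
\mathcal E:=D^*(R)/D^*(0).
$$
Smaller values mean larger gains.

### 2.4 Additional Notation

We set $\varepsilon_N:=\log N/\sqrt N$ and, for a function $\gamma\ge0$,
$$
\Phi(\gamma):=\frac{m_2}{2}\int_\mu^\infty\frac{dx}{x^2(\beta+R\gamma(x))},\qquad D_0:=\Phi(0)=\frac{m_2}{2\mu\beta}.
\tag{2}
$$
The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $x_m$, $x_M$, the law of a job, $\sigma$, the constant $\beta_0$ below and a fixed rule $\tau$. In Section 3 and its proofs, they do not depend on $N$, $\rho$, $R$ or the policy. The same holds for the threshold implicit in "$N$ large".

## 3. Large Systems

### 3.1 Limiting Regime

Fix $\beta_0>0$. Our estimates are uniform over all systems with
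$$
\rho\ge\tfrac12,\qquad\beta\ge\beta_0,\qquad 0\le R\le\sqrt N .
\tag{3}
$$
This range includes fixed loads, the Halfin–Whitt regime $\beta\asymp\sqrt N$, and the nondegenerate slowdown regime $\beta\asymp1$ of [15].

### 3.2 The Optimal Waiting Time

We first bound the performance of every policy.

**Proposition 1.** *Under (3), for every test and all large $N$,*
$$
D^*(R)\ge\max\left\{\Phi(\Gamma),\ \frac{m_2}{2\mu\,(\beta+R\,I(\mu))}\right\}-C\varepsilon_N .
$$

Next, we associate a policy $\pi_\tau$ with each rule $\tau$. If $\beta>2\sqrt N$, the policy leaves $\lfloor\beta-\sqrt N\rfloor$ servers unused, and $N$ in the following description counts the remaining ones. Let
$$
K:=\lceil\sqrt N\log N\rceil,\qquad h:=\left\lceil\left(2\mu+\tfrac1{2\mu}+1\right)K\right\rceil,\qquad T:=N^3 .
$$
We call $K$ servers *flexible* and the other $N-K$ *regular*. Jobs are dispatched only to idle servers.

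1. Each arrival is offered to a uniformly chosen tester. If that tester is free, it tests the job according to $\tau$, after which the job is called *tested*. Otherwise, or if $R=0$, the job is called *untested* and is never tested.
2. An idle regular server takes the oldest untested job, if there is one.
3. An idle flexible server takes a tested job with prediction at most $\mu$, if there is one. Otherwise it takes the oldest untested job, provided that more than $h$ are waiting. Failing that, it takes the tested job with the smallest prediction, if there is one.
4. Time is divided into epochs of length $T$. In the epoch that starts at $t_0$, regular server $i$ starts no job before $t_0+x_M+\zeta_i$. The variables $\zeta_i$ are drawn independently at time $t_0+x_M$, with density $u\mapsto\mathbb P(X>u)/\mu$.

The stock of $h$ untested jobs keeps the regular servers busy. The rare pauses in item 4 desynchronize them, which lets us cover lattice distributions such as the two-point sizes in [1].

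**Proposition 2.** *Under (3), for every rule $\tau$ and all large $N$,*
$$
D^{\pi_\tau}\le\Phi(\Gamma_\tau)+C\varepsilon_N .
$$

For a one-step test, the rule $\tau=1$ attains $\Gamma(x)$ for all $x$ at once. The two propositions then match and give our main result.

**Theorem 1.** *Consider a one-step test. Under (3), for all large $N$,*
$$
\left|D^*(R)-\frac{m_2}{2}\int_\mu^\infty\frac{dx}{x^2\left(\beta+\frac R\sigma\,\mathbb E[X\,\mathbb I_{\{Z_1>x\}}]\right)}\right|\le C\,\frac{\log N}{\sqrt N},
$$
*and the policy $\pi_1$ is optimal up to an error of the same order.*

The main term is at least $m_2/(2x_M\beta)$, so the relative error vanishes when $\beta=o(\sqrt N/\log N)$. When $\beta\ge\sqrt N$, the optimal waiting time is $O(\varepsilon_N)$ with or without tests.

The formula has a simple reading. Jobs with prediction at most $x$ can overtake those with prediction above $x$. They therefore see a spare capacity of $\beta+R\Gamma(x)$ instead of $\beta$. The work found by the testers is a negligible part of the total load, but it need not be negligible compared with $\beta$.

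### 3.3 Efficiency of Job-Size Testing

We now return to general sequential tests. Let $z^*:=\sup_k\operatorname{ess\,sup}Z_k$.

**Theorem 2.** *Consider an informative test. Let $N\to\infty$ with $\beta_0\le\beta=o(\sqrt N/\log N)$ and $R/\beta\to\kappa\in[0,\infty]$. Then $D^*(0)/D_0\to1$, and the following hold.*

*i) If $\kappa<\infty$, then*
$$
\frac{\kappa I(\mu)}{1+\kappa\Gamma(\mu)}\le\liminf(1-\mathcal E)\le\limsup(1-\mathcal E)\le\frac{\kappa I(\mu)}{1+\kappa I(\mu)} .
\tag{4}
$$
*For a one-step test, $\mathcal E\to\int_\mu^\infty\frac{\mu\,dx}{x^2(1+\kappa\Gamma(x))}$.*

*ii) If $\kappa=\infty$, then $\mathcal E\to\mu/z^*$, however fast $R$ grows.*

*In particular, $\mathcal E\to1$ if and only if $\kappa=0$.*

**Remark 2.** Adding $s$ servers multiplies $D_0$ by $\beta/(\beta+s)$. By (4), a tester is therefore asymptotically worth at most $I(\mu)$ extra servers. To first order in small $\kappa$, it is worth exactly that many.

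## 4. Dispatching at the End of the Test

The policy $\pi_\tau$ keeps long jobs at the scheduler after testing them, which the protocol of [1] does not do. We say that a policy is *test-and-dispatch* if the steps on each job are run consecutively and the job is dispatched at the instant its last step ends. As in [1], jobs may wait at the scheduler before their test. They may also be dispatched without a test, at any time. Let $D^{\rm td}(R)$ be the infimum of $D^\pi$ over these policies.

### 4.1 Limiting Regime

We fix $R\ge1$ and let $N\to\infty$ and $\beta\to0$, at arbitrary relative speeds. The testing resources stay constant, so only a fraction $O(1/N)$ of the jobs can be tested.

### 4.2 Efficiency of Job-Size Testing

In this regime the problem can be solved exactly for every sequential test.

**Theorem 3.** *Fix $R\ge1$ and any test. As $N\to\infty$ and $\beta\to0$, we have $D^*(0)/D_0\to1$ and*
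$$
\frac{D^{\rm td}(R)}{D^*(0)}\longrightarrow\sup_{x\ge\mu}\ \frac\mu x\,\bigl(1-R\,I(x)\bigr).
\tag{5}
$$
*The limit is smaller than one if and only if the test is informative.*

The policies that approach (5) keep almost all the waiting work at one server. They feed this server with the longest jobs that the testers can find at the required rate, topped up with untested jobs. Keeping one server busy takes only $O(1)$ jobs per unit of time, whatever the value of $N$. This is why a fixed testing capacity suffices.

## 5. Numerical Illustration

Consider a one-step test with two outcomes, the higher of which has probability $q$ and prediction $z>\mu$. The limits in Theorems 2 and 3 become, respectively,
$$
\frac\mu z+\frac{1-\mu/z}{1+\kappa qz/\sigma}
\qquad\text{and}\qquad
\max\left\{\frac\mu z,\ 1-\frac{Rq(z-\mu)}\sigma\right\}.
$$
We take one of the neuroscience workloads used in [1]. Sizes are 25 minutes with probability $0.8$ and 540 minutes otherwise, so $\mu=128$. The table gives the limiting efficiency for one tester and $\sigma=1$ minute.

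| Test | $\beta=1$ | $\beta=10$ | $\beta=100$ | $\beta=1000$ | Test-and-dispatch, $\beta\to0$ |
|---|---|---|---|---|---|
| Exact ($q=0.2$, $z=540$) | 0.244 | 0.302 | 0.604 | 0.926 | 0.237 |
| Each label wrong with probability $0.2$ ($q=0.32$, $z=282.5$) | 0.459 | 0.508 | 0.740 | 0.955 | 0.453 |

These are values of the limits as $N\to\infty$, not simulations of finite systems.

## 6. Conclusion and Perspectives

For bounded job sizes and one-step tests, we have determined the optimal mean waiting time throughout the range (3), up to a vanishing error. In the regime of Theorem 2, the value of any sequential test is governed by the number of testers per idle server. In the regime of Theorem 3, a single tester gives a constant-factor gain even if tested jobs cannot be held back.

Three questions remain open. For tests with several steps and $0<\kappa<\infty$, Propositions 1 and 2 need not match, and the best stopping rule may depend on the state of the queue. For test-and-dispatch policies, the exact limit at a fixed $\beta>0$ is unknown. Finally, our constants depend on $x_m$ and $x_M$, so unbounded sizes require further work.

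## A. Proofs

### A.1 Preliminaries

Processes are right-continuous. At any instant, arrivals and test completions are handled before dispatching. We use the following notation:

- $A(s,t]$ is the total size of the jobs arriving in $(s,t]$;
- $H(t)$ is the total size of the waiting jobs, $S(t)$ is the remaining work of the jobs in service, and $V:=H+S$;
- $a_j$ and $X_j$ are the arrival time and size of job $j$, and $\hat X_j(t)$ is its prediction from the steps completed by time $t$;
- $\langle f\rangle_t:=t^{-1}\int_0^t\mathbb E[f(u)]\,du$.

We rely on three standard facts.

**(P1)** By the Pollaczek–Khinchine formula [16], for $b>0$,
$$
\mathbb E\sup_{u\ge0}\{A(0,u]-(\Lambda\mu+b)u\}=\frac{\Lambda m_2}{2b}.
$$
Moreover, $(A(t-u,t])_{u\le t}$ has the same law as $(A(0,u])_{u\le t}$, up to the convention at jump times.

**(P2)** Given $\mathcal F_t$, the hidden data of the waiting jobs are independent, and each job has its conditional law given its own revealed outputs. This holds because decisions depend only on revealed data. In particular, $\mathbb E[X_j\mid\mathcal F_t]=\hat X_j(t)$ if $j$ is waiting at time $t$.

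**(P3)** By Jensen's inequality, $\mathbb E\max_i\xi_i\le\theta^{-1}\log\sum_i\mathbb E e^{\theta\xi_i}$ for finitely many random variables $\xi_i$ and any $\theta>0$.

### A.2 Proof of Proposition 1

Let $g$ be measurable, with $0\le g(z)\le z$ and $g(\mu)=0$. Set
$$
J:=\sup_\tau\frac{\mathbb E[g(Z_\tau)]}{\sigma\mathbb E[\tau]}\le\frac{x_M}\sigma .
$$
The first lemma limits what any adaptive use of the testers can discover.

**Lemma 1.** *Let $\mathcal J$ be the set of jobs, present or future, on which no step has started before time $v$. Under every policy, for $t\ge v$ and $\vartheta>0$,*
$$
\mathbb E\Big[\prod_{j\in\mathcal J}\big(1+\vartheta g(\hat X_j(t))\big)\,\Big|\,\mathcal F_v\Big]\le e^{\vartheta RJ(t-v)} .
$$

*Proof.* For a single job, define
$$
\varphi_k:=\operatorname*{ess\,sup}_{\tau\ge k\ \text{bounded}}\mathbb E[g(Z_\tau)-J\sigma(\tau-k)\mid Y_1,\dots,Y_k].
$$
This is the increasing limit of the values of the finite-horizon stopping problems. Hence
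$$
g(Z_k)\le\varphi_k\le x_M,\qquad \mathbb E[\varphi_{k+1}\mid Y_1,\dots,Y_k]\le\varphi_k+J\sigma .
$$
The definition of $J$ and $g(\mu)=0$ give $\varphi_0=0$.

Give each job of $\mathcal J$ the factor $1+\vartheta\varphi_k$, where $k$ is its current number of completed steps. The product of the factors equals one at time $v$. Reveal the outputs one at a time in order of completion. By (P2), each output multiplies the product, in conditional expectation, by at most
$$
\frac{1+\vartheta\varphi_k+\vartheta J\sigma}{1+\vartheta\varphi_k}\le e^{\vartheta J\sigma}.
$$
At most $R(t-v)/\sigma$ steps on jobs of $\mathcal J$ end by time $t$. Whether a step ends by $t$ is known before its output is revealed. The claim follows by optional stopping and $g(Z_k)\le\varphi_k$. ∎

**Lemma 2.** *Under (3), for every policy and all large $N$,*
$$
\liminf_{t\to\infty}\Big\langle\sum_{j\ \mathrm{waiting}}\big(\hat X_j-g(\hat X_j)\big)\Big\rangle_t\ge\frac{\Lambda m_2}{2(\beta+RJ)}-C\sqrt N\log N,
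$$
*uniformly in $g$. If $g=0$, the condition $R\le\sqrt N$ is not needed.*

*Proof.* Let $w(z):=g(z)/z\in[0,1]$, and define
$$
H_g(t):=\sum_{j\text{ waiting at }t}X_j\big(1-w(\hat X_j(t))\big),\qquad
F(v,t):=\sum_{j\text{ waiting at }t,\ a_j>v}X_j\,w(\hat X_j(t)).
$$
By (P2), it suffices to bound $\langle H_g\rangle_t$ from below.

Put $\theta:=N^{-1/2}$, $\vartheta:=(e^{\theta x_M}-1)/x_M$ and $J':=J\vartheta/\theta\le J(1+C\theta)$. By convexity, $e^{\theta y}\le1+\vartheta y$ on $[0,x_M]$. Conditioning on $\mathcal F_t$ and applying (P2) and Lemma 1, we obtain
$$
\mathbb E\exp\big(\theta[F(v,t)-RJ'(t-v)]\big)\le1 .
\tag{6}
$$

Let $V_\infty(s):=\sum_{a_j\le s}(X_j-(s-a_j))^+$ be the workload of the infinite-server queue with the same input. It involves only arrivals after $s-x_M$. For $s\ge x_M$ its mean is $\Lambda m_2/2$. Campbell's formula and the bound $e^{-y}\le1-y+y^2/2$ for $y\ge0$ give
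$$
\mathbb E\exp\big(\theta[\Lambda m_2/2-V_\infty(s)]\big)\le\exp\big(\theta^2\Lambda\mathbb E[X^3]/6\big)\le C .
\tag{7}
$$

Take $x_M\le s\le t$ and consider the jobs that arrive after $s-x_M$. Their remaining work at time $s$ is at least $V_\infty(s)$. At time $t$ it is therefore at least $V_\infty(s)+A(s,t]-N(t-s)$. It is also at most $S(t)+H_g(t)+F(s-x_M,t)$. Thus
$$
\begin{aligned}
S(t)+H_g(t)-\tfrac{\Lambda m_2}2\ \ge\ &\big[A(s,t]-(N+RJ')(t-s)\big]-\big[\tfrac{\Lambda m_2}2-V_\infty(s)\big]\\
&-\big[F(s-x_M,t)-RJ'(t-s+x_M)\big]-RJ'x_M .
\end{aligned}
\tag{8}
$$
Let $t\ge N^2+x_M$, and choose $s$ in the grid $\{t-i/N:0\le i\le N^3\}$ to maximize the first bracket. By (P3), (6) and (7), the maxima of the other two brackets over the grid have means at most $C\sqrt N\log N$. Also $RJ'\le C\sqrt N$. This is the only use of $R\le\sqrt N$, and it is trivial when $g=0$.

It remains to compare the first bracket with (P1) for $b:=\beta+RJ'$. Rounding $s$ down to the grid costs at most $(N+RJ')/N\le C$. To control the restriction $t-s\le N^2$, let $L(u):=A(0,u]-(\Lambda\mu+b)u$ and $\eta:=c/N$. For small enough $c$, we have $\mathbb E e^{\eta L(u)}\le e^{-\eta\beta_0u/2}$. The maximal inequality for the supermartingale $e^{\eta L}$ then gives
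$$
\mathbb E\Big(\sup_{u\ge N^2}L(u)\Big)^+\le\eta^{-1}e^{-\eta\beta_0N^2/2}\le C .
$$
So the maximum of the first bracket has mean at least
$$
\frac{\Lambda m_2}{2b}-C\ge\frac{\Lambda m_2}{2(\beta+RJ)}-C\sqrt N .
$$

Finally, job $j$ contributes at most $X_j^2/2$ to $\int_0^tS(u)\,du$, so $\langle S\rangle_t\le\Lambda m_2/2$. Taking expectations in (8) and averaging over time proves the lemma. ∎

For every $z>0$, we have $\int_\mu^\infty x^{-2}z\,\mathbb I_{\{z\le x\}}\,dx=z/\max\{z,\mu\}\le1$. Hence
$$
Q(t)\ge\int_\mu^\infty\frac1{x^2}\sum_{j\text{ waiting}}\hat X_j(t)\,\mathbb I_{\{\hat X_j(t)\le x\}}\,dx .
$$
Apply Lemma 2 with $g(z)=z\,\mathbb I_{\{z>x\}}$, for which $J=\Gamma(x)$. Fatou's lemma and $\Lambda\ge N/(2\mu)$ give $D^\pi\ge\Phi(\Gamma)-C\varepsilon_N$.

For the second bound, take $g(z)=(z-\mu)^+$, for which $J=I(\mu)$, and use $z-g(z)\le\mu$. ∎

### A.3 Proof of Proposition 2

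It is enough to prove the bound when $\rho\ge1/2$, $\beta_0\le\beta\le2\sqrt N$ and $R\le2\sqrt N$. Indeed, if $\beta>2\sqrt N$, the servers in use number at least $N/2$ and satisfy these conditions. Their spare capacity is at least $\sqrt N$, so the bound for that smaller system is at most $C\varepsilon_N$.

Let $n:=N-K$. All constants below are uniform in the level $x$.

**Step 1: good epochs.** Fix an epoch starting at $t_0$. With regular server $i$, associate a point process whose first point is $t_0+x_M+\zeta_i$. Its successive gaps are the sizes of the jobs that the server starts in this epoch, followed by independent copies of $X$.

By (P2), the size of an untested job is independent of the history preceding its start of service. So, given $\mathcal F_{t_0}$, these $n$ point processes are independent renewal processes. By the choice of $\zeta_i$, they are stationary on $[t_0+x_M,\infty)$. Let $B$ count their points, and let $S^*(u)$ be the sum of their residual times at $u$.

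Call the epoch *good* if the following hold for all $t_0\le v\le u\le t_0+T$, with $\ell:=u-v$:

- **(G1)** at least $\Lambda\ell-K\sqrt{1+\ell}$ jobs arrive in $(v,u)$, and $A(v,u]\le\Lambda\mu\ell+K\sqrt{1+\ell}$;
- **(G2)** $B[v,u]\le n\ell/\mu+K\sqrt{1+\ell}$;
- **(G3)** $|S^*(u)-nm_2/(2\mu)|\le K$ if $u\ge t_0+x_M$.

We claim that
$$
\mathbb P(\text{the epoch is not good}\mid\mathcal F_{t_0})\le e^{-c\log^2N}.
\tag{9}
$$
First fix $v$ and $u$ and replace $K$ by $K/2$. Then each condition fails with probability at most $Ce^{-cK^2/N}$. For (G1) this is Bernstein's inequality. For (G3) it is Hoeffding's inequality, since $S^*(u)$ is a sum of $n$ independent bounded variables of mean $m_2/(2\mu)$. For (G2) we may assume $v\ge t_0+x_M$, and then
$$
\mu B(v,u]=n\ell+S^*(u)-S^*(v)-\sum(\text{gap}-\mu),
$$
where the sum runs over the gaps that begin in $(v,u]$. This sum is a martingale with at most $n(1+\ell/x_m)$ bounded increments, so Azuma's inequality applies.

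Now take a union bound over a grid of mesh $1/N$. Counts and work are monotone in the interval, and $S^*(u)+nu$ is nondecreasing. The estimates therefore extend from the grid to all $v,u$, which proves (9).

**Step 2: regular servers are not starved.** Consider a good epoch. The testers take at most $R(1+\ell/\sigma)$ jobs in an interval of length $\ell$. For large $N$,
$$
\Lambda-\frac R\sigma-\frac n\mu=\frac{K-\beta}\mu-\frac R\sigma\ge\frac K{2\mu}.
$$
By (G1) and (G2), $B[v,u]$ exceeds the number of untested arrivals in $(v,u)$ by at most
$$
2K\sqrt{1+\ell}+R-\frac{K\ell}{2\mu}\le\Big(2\mu+\frac1{2\mu}\Big)K+R<h .
\tag{10}
$$
During $(t_0,t_0+x_M)$, more than $h$ untested jobs arrive and no regular server starts a job. Flexible servers never take the stock below $h$. So at least $h$ untested jobs wait at time $t_0+x_M$.

Suppose that $u$ is the first renewal point of the epoch at which the corresponding server finds no untested job. Until $u$, regular servers start jobs exactly at their renewal points. Let $v$ be the last time in $[t_0+x_M,u]$ at which a flexible server took an untested job, or $t_0+x_M$ if there is none. At least $h$ untested jobs were left at $v$, so exhausting them by time $u$ contradicts (10).

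Hence all regular servers are busy from $t_1:=t_0+2x_M$ to the end of the epoch, and their remaining work is $S^*$. By (G3),
$$
|S(t)-S(s)|\le(2+x_M)K\qquad\text{for }t_1\le s\le t<t_0+T .
\tag{11}
$$

**Step 3: a pathwise bound.** Fix $x\ge\mu$. Call a job *heavy* if a tester takes it and its final prediction exceeds $x$, and *light* otherwise. Let $H_x$ and $A_x$ be the parts of $H$ and $A$ due to light jobs.

Call a time *quiet* if at most $h$ untested jobs wait and no light job with a finished test waits. At a quiet time, $H_x\le(h+R)x_M$. A flexible server can be idle, or start a heavy job, only at a quiet time.

Let $t\ge t_1$ lie in a good epoch. Let $s$ be the supremum of the quiet times in $[t_1,t]$, or $t_1$ if there is none. On $(s,t]$, all $N$ servers are busy and start only light jobs. The total size of the jobs they start is $N(t-s)+S(t)-S(s)$. By (11),
$$
H_x(t)\le H_x(s)+A_x(s,t]-N(t-s)+CK .
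$$
If there is a quiet time, then $H_x(s)\le(h+R+1)x_M$. If there is none, then $H_x(s)\le V(t_0)+A(t_0,t_1]$, and so
$$
H_x(t)\le V(t_0)+A(t_0,t]-N(t-t_0)+CN .
$$
This last bound also holds trivially for $t\in[t_0,t_1]$. By (G1) and $\beta\ge\beta_0$,
$$
A(v,u]-N(u-v)\le CK^2-\beta(u-v)/2 .
\tag{12}
$$
Thus, throughout a good epoch,
$$
H_x(t)\le\max\Big\{CK+\sup_{t_0\le s\le t}\big[A_x(s,t]-N(t-s)\big],\ \ V(t_0)+CK^2-\frac{\beta(t-t_0)}2\Big\}.
\tag{13}
$$

**Step 4: work carried between epochs.** For $x=x_M$, every job is light. By (12), (13) and $T=N^3$, a good epoch ends with
$$
V(t_0+T)\le\max\{C_1K^2,\ V(t_0)-1\}
$$
for some constant $C_1$. Let $W_k:=(V(kT)-C_1K^2)^+$. Let $\xi_k$ be zero if the epoch starting at $kT$ is good, and $1+A(kT,(k+1)T]$ otherwise. Then
$$
W_{k+1}\le(W_k-1)^++\xi_k .
$$
By (9) and the Cauchy–Schwarz inequality, $\mathbb E[\xi_k\mid\mathcal F_{kT}]\le\mathbb E[\xi_k^2\mid\mathcal F_{kT}]\le N^{-3}$. The workload $V(kT)$ is within a factor $x_M/x_m$ of the $\mathcal F_{kT}$-measurable variable $S(kT)+x_mQ(kT)$. Hence
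$$
\mathbb E[V(kT)\xi_k]\le CN^{-3}(\mathbb E W_k+C_1K^2).
$$
Squaring the recursion gives $\mathbb E W_{k+1}^2\le\mathbb E W_k^2-\mathbb E W_k+2$ for large $N$. Since $W_0=0$, the Cesàro means of $\mathbb E W_k$ are at most 2.

In an epoch that is not good, $H_x(t)\le(V(kT)+1)\xi_k$, and this variable has mean at most $\mathbb E W_k+1$. The second entry in (13) is at most $W_k+(CK^2-\beta(t-t_0)/2)^+$. The average of the last term over the epoch is at most $CK^4/(\beta T)\le1$. Consequently,
$$
\mathbb E H_x(t)\le CK+\mathbb E\sup_{t_0\le s\le t}\big[A_x(s,t]-N(t-s)\big]+e(t),
\tag{14}
$$
where $e(t)$ does not depend on $x$ and $\limsup_t\langle e\rangle_t\le C$.

**Step 5: heavy work is found at the right rate.** Assume $R\ge1$, and let $\gamma:=\Gamma_\tau(x)$ and $\theta:=N^{-1/2}$. The testers see independent Poisson streams, so they evolve independently. Each one runs through independent cycles made of an exponential wait of mean $R/\Lambda\le C\theta$ and a test of length $\sigma\tau$.

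Let $\chi$ be the length of a cycle and $f:=X\mathbb I_{\{Z_\tau>x\}}$ its heavy work. Then $\mathbb E f=\gamma\sigma\mathbb E\tau$ and $\mathbb E f^2\le C\gamma$. For $\gamma':=\gamma(1-C_2\theta)\in[0,\gamma]$, Taylor's formula gives
$$
\mathbb E e^{\theta(\gamma'\chi-f)}\le1+\theta\gamma(C\theta-C_2\sigma\theta)+C\gamma\theta^2\le1,
$$
provided that the constant $C_2$ is large enough.

Fix $s\le t$. Since $\tau$ is bounded, a given tester is free within a bounded time after $s$. Count its cycles from that moment, and stop at the first one that ends after $t$. These cycles have total length at least $t-s-C$. The jobs of all but the last of them arrive in $(s,t]$. Optional stopping and the independence of the testers yield
$$
\mathbb E\exp\Big(\theta\big[R\gamma'(t-s)-(A-A_x)(s,t]\big]\Big)\le e^{C\theta R}.
$$
Apply (P3) to the points $s=t-i\ge t_0$ with integer $i\ge0$. Rounding $s$ up to such a point costs at most $R\gamma'$. Hence
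$$
\mathbb E\sup_{t_0\le s\le t}\big[R\gamma'(t-s)-(A-A_x)(s,t]\big]\le CK .
$$
Adding (P1) with $b=\beta+R\gamma'$, we obtain
$$
\mathbb E\sup_{t_0\le s\le t}\big[A_x(s,t]-N(t-s)\big]\le\frac{\Lambda m_2}{2(\beta+R\gamma')}+CK\le\frac{\Lambda m_2}{2(\beta+R\Gamma_\tau(x))}+CK .
\tag{15}
$$
For $R=0$, (15) follows directly from (P1).

**Step 6: from work to jobs.** At most $R$ jobs are under test. Consider next the tested jobs with prediction at most $\mu$. During a period of length $\ell$ in which some of them wait, at most $R(1+\ell/\sigma)$ appear and the flexible servers start at least $K(\ell/x_M-1)$. So, for large $N$, at most $R+K$ of them wait at any time.

Every other waiting job has a final prediction $\hat X_j\ge\mu$, and is light at level $x$ exactly when $\hat X_j\le x$. For such a job, $\int_\mu^\infty x^{-2}\hat X_j\mathbb I_{\{\hat X_j\le x\}}\,dx=1$. By (P2),
$$
\mathbb E Q(t)\le2R+K+\int_\mu^\infty\frac{\mathbb E H_x(t)}{x^2}\,dx .
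$$
Insert (14) and (15), average over time, and divide by $\Lambda$. ∎

### A.4 Proof of Theorem 2

Propositions 1 and 2 with $R=0$ give $D^*(0)=D_0+O(\varepsilon_N)$. The assumption on $\beta$ gives $\varepsilon_N=o(D_0)$.

Let $\kappa<\infty$, so that (3) holds for large $N$. The second bound in Proposition 1 gives $\liminf\mathcal E\ge1/(1+\kappa I(\mu))$, which is the last inequality in (4). By Proposition 2 and $\Gamma_\tau(x)\le\Gamma(\mu)$, every rule $\tau$ satisfies
$$
\liminf(1-\mathcal E)\ge\int_\mu^\infty\frac{\mu\,\kappa\Gamma_\tau(x)}{x^2(1+\kappa\Gamma_\tau(x))}\,dx\ge\frac{\kappa}{1+\kappa\Gamma(\mu)}\cdot\frac{\mathbb E[(Z_\tau-\mu)^+]}{\sigma\mathbb E[\tau]} .
$$
Here we used $\mu\int_\mu^\infty x^{-2}z\,\mathbb I_{\{z>x\}}\,dx=(z-\mu)^+$. Taking the supremum over $\tau$ gives the first inequality in (4). The limit for one-step tests follows from Theorem 1.

Let $\kappa=\infty$. All predictions are at most $z^*$, so Lemma 2 with $g=0$ gives $\liminf\mathcal E\ge\mu/z^*$. For the converse, note that $z^*>\mu$ because the test is informative. Take $z\in(\mu,z^*)$ and $k$ with $\mathbb P(Z_k>z)>0$. Apply Proposition 2 with $\tau=k$ and only $R':=\min\{R,\lfloor\sqrt N\rfloor\}$ testers. Since $R'/\beta\to\infty$ and $\Gamma_\tau\ge\Gamma_\tau(z)>0$ on $[\mu,z]$, we get $\limsup\mathcal E\le\mu/z$. Let $z\uparrow z^*$. ∎

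### A.5 Proof of Theorem 3

In this proof, constants may depend on $R$ and on the parameters $d$ and $\delta$ fixed below, but not on $N$ or $\beta$. Let $v_0:=\Lambda m_2/(2\beta)=\mu\Lambda D_0$, so that $v_0/N\to\infty$.

Every policy satisfies $V(t)\ge\sup_{s\le t}[A(s,t]-N(t-s)]$. By (P1),
$$
\liminf_{t\to\infty}\langle V\rangle_t\ge v_0 .
\tag{16}
$$
If jobs wait at the scheduler and are sent to servers as soon as these become idle, $V(t)$ exceeds this supremum by at most $(N+1)x_M$. Without tests, $\mu\,\mathbb EQ=\mathbb EH$ and $0\le V-H\le Nx_M$. Hence $D^*(0)/D_0\to1$. It remains to show that
$$
\frac{\Lambda D^{\rm td}(R)}{v_0}\to\nu^*:=\sup_{x\ge\mu}\frac{1-RI(x)}x .
$$

**Step 1: lower bound.** Fix a test-and-dispatch policy, a level $x\ge\mu$ with $RI(x)<1$, and $d>0$ so large that $RI(x)+Rx_M/d<1$. Let $g(z):=(z-x)^+$. Let $P(t)$ be the sum of $g(\hat X_j)$ over the jobs waiting in server queues. At most $R$ jobs at the scheduler have $g(\hat X_j)>0$, and $z-g(z)\le x$. By (P2),
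$$
x\,\mathbb EQ(t)\ge\mathbb EV(t)-\mathbb EP(t)-(N+R)x_M .
\tag{17}
$$

Let $G(v)$ be the sum of $g(\hat X_j)$ over the jobs dispatched in $(v,v+d]$. Only jobs dispatched at the end of a step contribute, so $G(v)\le C$. At most $R$ of these jobs started their test before $v$. Lemma 1 with $\vartheta\downarrow0$ therefore gives
$$
\mathbb E[G(v)\mid\mathcal F_v]\le Rx_M+RI(x)\,d .
$$
Since servers are FCFS, a job dispatched in $(v,v+d]$ waits at its server for at most $V(v)+A(v,v+d]$. Average this bound over the admissible values of $v$, taking the system to be empty at negative times. This gives
$$
\int_0^tP(u)\,du\le\frac1d\int_{-d}^tG(v)\big(V(v)+A(v,v+d]\big)\,dv .
$$
By (P2), $\mathbb E\big|V(v)-\mathbb E[V(v)\mid\mathcal F_v]\big|\le x_M\sqrt{\mathbb EQ(v)}$. So, for $t\ge d$,
$$
\langle P\rangle_t\le\big(RI(x)+Rx_M/d\big)\langle V\rangle_t+C\sqrt{\langle Q\rangle_t}+CN .
$$
Together with (16) and (17), this yields
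$$
x\Lambda D^\pi+C\sqrt{\Lambda D^\pi}\ge\big(1-RI(x)-Rx_M/d\big)v_0-CN
$$
uniformly over the policies. Let $N\to\infty$, then $d\to\infty$, and take the supremum over $x$. We obtain $\liminf\Lambda D^{\rm td}(R)/v_0\ge\nu^*$.

**Step 2: duality.** A *selection rule* consists of a rule $\tau$ and a decision, based on the outputs up to $\tau$ and possibly randomized, whether to *mark* the job. Let $\mathcal C$ be the set of the resulting pairs
$$
(a,w)=\frac{\big(\mathbb P(\text{marked}),\ \mathbb E[Z_\tau\mathbb I_{\{\text{marked}\}}]\big)}{\sigma\mathbb E[\tau]} .
$$
This set is bounded, contains $(0,0)$, and is convex because selection rules can be mixed at random. Moreover, $\sup_{\mathcal C}(w-xa)=I(x)$ for $x\ge\mu$. The constraint $Rw\le1$ holds strictly at $(0,0)$, so Lagrange duality gives
$$
\inf_{(a,w)\in\mathcal C,\ Rw\le1}\Big\{Ra+\frac{1-Rw}\mu\Big\}=\sup_{y\le1/\mu}\ \inf_{(a,w)\in\mathcal C}\{Ra+y(1-Rw)\}=\nu^* .
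\tag{18}
$$
For the last equality, put $y=1/x$ when $y>0$. The values $y\le0$ contribute at most zero, whereas $\nu^*\ge1/x_M$.

Fix $\delta\in(0,1)$ and a selection rule whose pair $(a,w)$ is feasible and within $\delta$ of the infimum in (18). Set
$$
a_0:=\frac{1+\delta-Rw}\mu>0,\qquad\nu:=Ra+a_0\le\nu^*+\delta+\frac\delta\mu .
$$

**Step 3: the policy.** Split the arrivals uniformly at random into streams $0,1,\dots,R$. Tester $i$ takes an arrival of stream $i$ whenever it is free, and applies the selection rule. An arrival of stream 0 is marked without a test if no job of that stream was marked in the preceding $1/a_0$ time units. Call a job *selected* if it is taken by a tester or marked.

Divide time into blocks of length $\ell:=N/\sqrt\beta$, so that $N=o(\ell)$ and $\ell=o(v_0)$. A block is *open* if at least $3\ell/x_m$ unselected jobs wait at its start, and *closed* otherwise. Jobs are dispatched as follows.

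- Marked jobs that arrive in an open block go to server $N$.
- All other selected jobs go to servers $1,\dots,N-1$ in cyclic order.
- Unselected jobs wait at the scheduler and go to servers $1,\dots,N-1$ as these become idle.

Selected jobs leave the scheduler at the end of their test, or on arrival for stream 0. This is a test-and-dispatch policy.

At most $C(1+u)$ selected jobs arrive or are dispatched in any interval of length $u$. So, for large $N$, each of the first $N-1$ servers receives selected jobs at least $2x_M$ apart and holds at most two jobs. Let $V''$ be the remaining work of the jobs destined for server $N$, including those under test, and let $V':=V-V''$. Then
$$
\begin{aligned}
\text{one of the servers }1,\dots,N-1\text{ is idle}&\ \Longrightarrow\ V'\le(2N+R)x_M,\\
\text{server }N\text{ is idle}&\ \Longrightarrow\ V''\le Rx_M .
\end{aligned}
\tag{19}
$$

**Step 4: typical blocks.** The marked jobs form $R+1$ independent renewal-reward streams. Their total arrival rate $\nu_N$ is at most $\nu$, and their total work rate $w_N$ is at most $1+\delta$. We have $w_N\to1+\delta$, because the mean wait for the next arrival tends to zero. For large $N$, we may assume that $\beta\le1/4$, $w_N\ge1+\delta/2$ and $(2N+R+1)x_M\le\delta\ell/20$.

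In block $k$, consider three cumulative processes started at time $k\ell$: all arriving work, marked work, and the number of marked jobs. Let $\Delta_k$ be the sum of their maximal absolute deviations, within the block, from the lines of slopes $\Lambda\mu$, $w_N$ and $\nu_N$. Let $\mathcal G_k$ be generated by all the data, hidden or not, of the jobs that arrive by time $k\ell$. Then
$$
\mathbb E[\Delta_k^8\mid\mathcal G_k]\le C(N\ell)^4=C\beta^2\ell^8 .
\tag{20}
$$
For the compound Poisson process, this follows from the Doob and Rosenthal inequalities. For each renewal-reward stream, apply the same inequalities to the centered sums over its at most $C\ell$ cycles. The incomplete cycles contribute at most a constant times one plus the longest cycle, whose eighth moment is at most $C\ell$.

Call block $k$ *typical* if $\Delta_k\le\delta\ell/20$. Without idleness, $V'$ has drift $1-\beta\ge3/4$ in a closed block and drift $1-\beta-w_N\in[-2,-\delta/2]$ in an open block. In an open block, $V''$ has drift at least $\delta/2$. Idleness can only increase these workloads. We draw three conclusions.

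(a) An open block starts with $V'\ge3\ell$. Conversely, there is a constant $C_3$ such that every block starting with $V'\ge C_3\ell$ is open.

(b) Every typical block, open or closed, ends with $V'\ge\ell/2$. A typical block that starts with $V'\ge\ell/2$ keeps $V'\ge2\ell/5$. By (19), none of the first $N-1$ servers idles in it.

(c) If $V((k-1)\ell)\ge(C_3+6)\ell$ and blocks $k-1$ and $k$ are typical, then no server idles in block $k$.

By (b), it suffices to check (c) for server $N$. If $V''((k-1)\ell)\ge3\ell$, that server is busy during both blocks. Otherwise $V'((k-1)\ell)\ge(C_3+3)\ell$, so both blocks are open. Then $V''\ge2\delta\ell/5$ throughout block $k$, and (19) applies.

**Step 5: workloads.** Let $U_k$ be the total idle time of all servers in block $k$. Server $N$ contributes at most $\ell$. For the other servers, write the work balance of $V'$ up to the last time in the block at which one of them idles, and use (19). This gives $U_k\le C(\ell+\Delta_k)$. Consequently, $V$ and $V'$ change by at most $C(\ell+\Delta_k)$ within the block.

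Write $V_k:=V(k\ell)$. Then $V_{k+1}=V_k+\Xi_k+U_k$, where $\Xi_k:=A(k\ell,(k+1)\ell]-N\ell$ is independent of $\mathcal G_k$, with mean $-\beta\ell$ and variance $\Lambda\ell m_2$. Since $V_{k+1}^2\le(V_k+\Xi_k)^2+2V_{k+1}U_k$,
$$
\mathbb EV_{k+1}^2\le\mathbb EV_k^2-2\beta\ell\,\mathbb EV_k+\Lambda\ell m_2+\beta^2\ell^2+2\,\mathbb E[V_{k+1}U_k].
\tag{21}
$$
Let $k\ge1$. If blocks $k-1$ and $k$ are typical and $U_k>0$, then $V_{k+1}\le C\ell$ by (c). If one of them is not typical, then $\Delta:=\max\{\Delta_{k-1},\Delta_k\}>\delta\ell/20$ and $V_{k+1}U_k\le C(V_{k-1}+\Delta)\Delta$. Conditioning on $\mathcal G_{k-1}$ and using (20), we get
$$
\mathbb E[V_{k+1}U_k]\le C\ell\,\mathbb EU_k+C\beta^2\ell\,\mathbb EV_{k-1}+C\beta^2\ell^2 .
$$
Now sum (21) over $k<n$. Use the identity $\sum_{k<n}\mathbb EU_k=\mathbb EV_n+n\beta\ell$, and note that $C\ell\,\mathbb EV_n-\mathbb EV_n^2$ is bounded above uniformly in $n$. The result is
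$$
\limsup_{n\to\infty}\frac1n\sum_{k<n}\mathbb EV_k\le\frac{\Lambda m_2+C\beta\ell}{2\beta(1-C\beta)}=(1+o(1))\,v_0 .
\tag{22}
$$
The same bound holds for $\limsup_t\langle V\rangle_t$, because $\ell=o(v_0)$.

Next consider $V'$. If $V'(k\ell)\ge C_3\ell$, the block is open, and the first $N-1$ servers can idle only if it is not typical. By (20), the conditional mean increment of $V'$ is then at most $-\delta\ell/4$ for large $N$. In every state, the increment has conditional second moment at most $C\ell^2$. Thus
$$
\mathbb E\big[V'((k+1)\ell)^2\big]\le\mathbb E\big[V'(k\ell)^2\big]-\frac{\delta\ell}2\,\mathbb EV'(k\ell)+C\ell^2 .
$$
Summing over $k$ gives
$$
\limsup_{t\to\infty}\langle V'\rangle_t\le C\ell=o(v_0).
\tag{23}
$$

**Step 6: from work to jobs.** Server $N$ is FCFS, and each job reaches it within a bounded time of its arrival. So the jobs waiting there consist of all the marked jobs of some complete open blocks, plus at most $C\ell$ others. A typical block has at most $(\nu+\delta)\ell$ marked jobs, and their total size is at least $\ell$. Hence
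$$
Q(t)\le\frac{V'(t)}{x_m}+(\nu+\delta)V(t)+C\ell+\tilde Q(t),
$$
where $\tilde Q(t)$ counts the jobs waiting at server $N$ that arrived in blocks that are not typical.

By (20), block $k$ fails to be typical with conditional probability at most $C\beta^2$ given $\mathcal G_k$. It sends at most $C\ell$ jobs to server $N$, and each waits there for at most $V_k+C\ell$. By (22), $\limsup_t\langle\tilde Q\rangle_t\le C\beta^2v_0$.

Combining this with (22) and (23), we obtain
$$
\limsup\frac{\Lambda D^{\rm td}(R)}{v_0}\le\nu+\delta\le\nu^*+2\delta+\frac\delta\mu .
$$
Letting $\delta\downarrow0$ proves (5).

Finally, $I$ is Lipschitz with constant $1/\sigma$ and vanishes on $[x_M,\infty)$, so the supremum in (5) is attained. The function being maximized is smaller than one for $x>\mu$ and equals $1-RI(\mu)$ at $x=\mu$. The limit is therefore smaller than one exactly when $I(\mu)>0$, that is, when the test is informative. ∎
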